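\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calP}{\mathcal P}
\newcommand{\calX}{\mathcal X}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bc}{\mathbf c}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Dis}{Dis}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Lev}{Lev}
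\DeclareMathOperator{\clip}{clip}

\title{The Cost of Reproducible Multicalibration Without Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is reproducible if two runs on independent samples give a typical individual nearly the same prediction. Noarov and Roth showed that deterministic multicalibrated predictors can be learned from a number of samples nearly logarithmic in the number of groups $|\calG|$. The obstacle they overcome is the presence of atoms in the distribution.

We show that their guarantee cannot be made reproducible, even when there are no atoms. For groups defined by intervals of single features, every $\eps$-multicalibration algorithm using $o(|\calG|^{1/30})$ samples has a distribution, with a density and noiseless labels, on which two runs have mean squared disagreement $1/8-O(\eps)-o(1)$. This is essentially the most that any calibrated learner can disagree with itself. Conversely, at any fixed accuracy, $|\calG|^{O(\log|\calG|)}$ samples suffice for reproducible multicalibration on every atomless distribution. Finally, if the runs share one of $k$ public seeds, the optimal disagreement at nearly logarithmic sample size is $1/(8k)$.
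\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Multicalibration and deterministic predictors.}
Multicalibration \citep{hkrr} asks that a predictor be unbiased, conditional on its own value, within every group in a family $\calG$. The first sample-optimal algorithms returned randomized predictors \citep{clnr}. Noarov and Roth \citep{nr} obtained the same rate,
\[
  \widetilde O\left(\frac{\log|\calG|+1/\eps}{\eps^2}\right),
\]
with deterministic predictors. They then removed the training coins as well. Among their motivations are reproducibility and the concern that a person's prediction should not be decided by chance.

\paragraph{Deterministic versus reproducible predictors.}
A learner without coins still receives a random sample, and the sample can decide a person's prediction just as a coin would. Following \citet{anchoring}, we measure this by the \emph{disagreement} $\bbE[(h(X)-h'(X))^2]$ between the outputs $h,h'$ of two independent runs.

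Each ingredient of multicalibration is compatible with small disagreement. Predicting the empirical label mean is approximately calibrated and reproducible. Multiaccuracy, meaning unbiasedness on each group, is preserved by averaging, and averaging $B$ independent runs divides the disagreement by $B$. However, averaging does not preserve calibration \citep{rg}. Can some other method make multicalibration reproducible at the optimal rate?

\paragraph{The atomless case.}
The most promising place to look for such a method is on distributions without atoms. There, the derandomization of \citep{nr} needs no confidence intervals. One cuts the context space into cells of small mass and fixes one seed per cell, in the spirit of the purification theorem of \citet{dww}. One might hope to replace these seeds by a canonical choice on which all runs agree.

\begin{center}
\emph{We show that no such choice exists at the optimal rate. Even without atoms,\\ reproducibility requires a number of samples polynomial in the number of groups.}
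\end{center}

\subsection{Our results}

\begin{enumerate}[leftmargin=2em,label=\textbf{\arabic*.}]
\item \emph{A Lower Bound Without Atoms (Theorem~\ref{thm:lower}).}
There is a family of at most $m$ binary groups such that every $n$-sample learner with expected multicalibration error at most $\eps$ has disagreement at least
\[
  \frac18-55\eps-O\left(\frac{n^2}{m^{1/15}}\right)
\]
on some distribution with a density and deterministic labels. The constant $1/8$ is optimal: every such learner has disagreement at most $1/8+\eps$ (Lemma~\ref{lem:identity}). The proof uses only multiaccuracy and the single calibration test $2h(x)-1$. It therefore also applies to calibrated multiaccuracy, and to outcome indistinguishability with $m+1$ Lipschitz tests.

\item \emph{A Quasi-Polynomial Upper Bound (Theorem~\ref{thm:upper}).}
For every finite $\calG$, we give a learner with multicalibration error $\eps$ and disagreement $\eps^2$ on all atomless distributions, using
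\[
  \exp\left(O\left(\frac{(\log|\calG|+1/\eps)^2}{\eps^2}\right)\right)
\]
samples. Thus, at small fixed accuracy, the worst-case sample complexity of reproducible multicalibration without atoms lies between $|\calG|^{\Omega(1)}$ and $|\calG|^{O(\log|\calG|)}$.

\item \emph{The Value of a Public Seed (Theorem~\ref{thm:seeds}).}
Suppose the two runs share a seed drawn uniformly from $k$ possibilities. Disagreement $1/(8k)+O(k\eps)$ is achievable with $\eps^{-O(k)}\cdot\widetilde O(\log|\calG|)$ samples. Improving the constant $1/(8k)$ requires $|\calG|^{\Omega(1)}$ samples, again even without atoms.
\end{enumerate}

The hard distribution depends on the learner, and its density can be very large. Our results do not settle the case of uniformly bounded densities, or the gap between the polynomial and quasi-polynomial bounds. We have not optimized the exponent $1/30$.

\subsection{Technical overview}

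Suppose labels are binary and determined by the context. Call a context \emph{borderline} if the learner's absolute error there, averaged over runs, is close to $1/4$. A short identity shows that a calibrated learner has disagreement close to $1/8$ when almost every context is borderline. The set of borderline contexts depends on the training distribution, so we look for a fixed point.

\paragraph{A first attempt: follow the borderline contexts.}
Lay down finitely many tiny labeled cubes. Given a distribution on the cubes, train the learner, and then move all the mass onto the cubes whose average error is close to $1/4$. If there are many more than $n^2$ such cubes, a sample is unlikely to hit any cube twice, and each cube behaves like a single point. A fixed point of this kind proves the theorem.

The difficulty is that there may be few borderline cubes, or none. A cube with large mass is sampled repeatedly, so the learner can find its median and treat its halves differently. For example, it can be exactly right on one half and predict $1/2$ on the other. This gives average error $1/4$ with almost no disagreement. We need a second response for the case of few borderline cubes. It must vary continuously, and it must expose a multiaccuracy violation, so that it carries little mass at a fixed point.

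\paragraph{Our solution.}
Call a group \emph{pure} if all cubes inside it have the same label. Errors inside a pure group cannot cancel, so the second response should put its mass in a pure group that the learner has not learned. Continuity forces us to blend several such groups, and mixing $d$ groups would dilute the violation by a factor of $d$. We therefore put the mass in their \emph{intersections}. The proof has three steps.

\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item \emph{Hiding the pure groups} (Section~\ref{sec:hide}). We choose the pure groups secretly from a larger public family. For every training distribution, we can discard a small set of pure groups so that the learner errs on every intersection of at most $d$ remaining ones.
\item \emph{Choosing the response continuously} (Section~\ref{sec:select}). When fewer than $d$ cubes are borderline, the learner's thresholded error pattern lies in a complex of dimension less than $d$. This lets us select groups continuously while blending at most $d$ at a time.
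\item \emph{Taking a fixed point} (Section~\ref{sec:lower}). We interpolate between the two responses and apply Brouwer's theorem. Multiaccuracy leaves only $O(\eps)$ mass for the second response.
\end{enumerate}

\paragraph{The upper bound.}
We sort the population, divide it into $T=O((\log|\calG|+1/\eps)/\eps^2)$ segments of equal mass, and treat the segments as the rounds of an online forecasting game. A deterministic online forecaster then defines a canonical predictor for the distribution. The forecaster is discontinuous in its state, so we round the state to an integer vector, using each individual's rank within the segment as the offset. A small change of state then affects only a small part of the segment. Estimation errors grow by a polynomial factor per segment, which gives the quasi-polynomial bound.

\subsection{Additional Related Work}

\paragraph{Derandomization.}
\citet{okoroafor} extends the rounding method of \citep{nr} to VC classes, and \citet{imitating} use a related rounding on cells of small mass. \citet{lnr} separate deterministic from randomized predictors for calibrated multiaccuracy. Their separation is polynomial in $1/\eps$, and both of their rates are nearly logarithmic in $|\calG|$. Our separation concerns agreement between runs, holds at constant $\eps$, and is exponential.

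\paragraph{Agreement and replicability.}
\citet{anchoring} bound the disagreement of stacking, gradient boosting, and other regression methods, without requiring calibration. Replicability \citep{ilps} asks for identical outputs when coins are shared. The closest earlier lower bounds are those of \citet{cmy} and \citet{hiy}. They use the Poincar\'e--Miranda theorem to find distributions on which a classifier must vary between runs, and we take from them the idea of finding the hard distribution topologically. Their arguments exploit the fact that binary predictions must jump. Real-valued predictions can move continuously, and Theorem~\ref{thm:upper} shows that our obstruction disappears with enough data.

\paragraph{Techniques.}
Lemma~\ref{lem:identity} is a form of the ambiguity decomposition \citep{kv}. Section~\ref{sec:hide} combines a planted second-moment calculation, as in \citet{mnsz}, with Reimer's inequality \citep{reimer} and a sample-compression union bound \citep{lw}. Section~\ref{sec:select} is an explicit selection argument in the spirit of \citet{michael}, built from barycentric subdivision. The root-finding forecaster in Section~\ref{sec:upper} is that of defensive forecasting and weak calibration \citep{vts,kf}.

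\section{Setting and reproducibility definitions}

\subsection{Learners and calibration}

Let $\calX\subseteq[0,1]^D$, and let $P$ be a distribution on $\calX\times[0,1]$. We call $P$ \emph{atomless} if every single context has probability zero. A group family $\calG\subseteq[0,1]^\calX$ is finite and contains the constant function $1$. A learner maps $n\ge1$ i.i.d.\ examples and private coins to a deterministic predictor $h:\calX\to[0,1]$. We assume that $h(x)$ is jointly measurable in the sample, the coins, and $x$. Logarithms are natural, and $\clip(t)=\min\{1,\max\{0,t\}\}$.

\begin{definition}[Multicalibration error and weak error]
With $\sigma$ ranging over measurable functions from $[0,1]$ to $[-1,1]$, define
\begin{align*}
 \MC_P(h;\calG)&=\max_{g\in\calG}\sup_\sigma\ \bbE[g(X)\sigma(h(X))(h(X)-Y)],\\
 \Err_P(h;\calG)&=\max\Big\{\max_{g\in\calG}\big|\bbE[g(X)(h(X)-Y)]\big|,\ \big|\bbE[(2h(X)-1)(h(X)-Y)]\big|\Big\}.
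\end{align*}
\end{definition}

For grid predictors, $\MC_P$ is the ECE multicalibration error of \citep{nr}. Since $1\in\calG$, we have $\Err_P\le\MC_P$. Our lower bounds assume only that $\Err_P$ is small, while our upper bounds control $\MC_P$.

\subsection{Disagreement between runs}

\begin{definition}[Disagreement]
Let $h,h'$ be the outputs of two independent runs of a learner on $P$, and let $X$ be a fresh context. The learner's \emph{disagreement} is $\Dis_P=\bbE[(h(X)-h'(X))^2]$. Its \emph{mean predictor} is $\bar h(x)=\bbE[h(x)]$.
\end{definition}

Inner products and norms below are in $L_2(P)$.

\begin{lemma}[Disagreement of a calibrated learner]\label{lem:identity}
Suppose $\bbE\,\Err_P(h;\calG)\le\eps$. Set $u=\bar h(X)-1/2$ and $y=Y-1/2$. Then
\begin{equation}\label{eq:identity}
 \big|\Dis_P-2\langle u,y-u\rangle\big|\le\eps .
\end{equation}
Consequently $\Dis_P\le1/8+\eps$. If $Y\in\{0,1\}$, then also
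\begin{equation}\label{eq:quarter}
 \Dis_P\ge\frac18-\eps-2\,\bbE\Big[\big(|\bar h(X)-Y|-\tfrac14\big)^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
Expanding squares, with expectations also taken over the run, gives
\begin{align*}
 \Dis_P&=2\,\bbE\|h-\tfrac12\|^2-2\|u\|^2,\\
 \bbE[(2h(X)-1)(h(X)-Y)]&=2\,\bbE\|h-\tfrac12\|^2-2\langle u,y\rangle .
\end{align*}
Subtracting proves \eqref{eq:identity}. Next, $2\langle u,y-u\rangle=\frac12\|y\|^2-2\|u-y/2\|^2$ and $\|y\|^2\le1/4$. For binary $Y$, we have $\|y\|^2=1/4$ and $(u-y/2)^2=(|\bar h(X)-Y|-1/4)^2$.
\end{proof}

\section{Hiding pure groups from the learner}\label{sec:hide}

This section fixes the public group family and builds a collection of labeled cubes for a given learner. Let $d$ be an integer larger than a sufficiently large universal constant, and set
\[
 V=d^5,\qquad b=2\cdot10^6\,V,\qquad q=200V,\qquad \calX=[0,1)^{2Vb}.
\]
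A \emph{slab} is a set $\{x:(i-1)/q\le x_j<i/q\}$, where $j$ is a feature and $i\in[q]$. Let $\calG_d$ consist of the constant $1$ and the indicators of all slabs. Then $|\calG_d|=2Vbq+1\le10^9d^{15}$.

Divide the features into $2V$ blocks of size $b$, indexed by $(v,z)\in[V]\times\{0,1\}$. We call elements of $[V]$ \emph{vertices}. A \emph{face} is a nonempty set $\tau\subseteq[V]$ with $|\tau|\le d$. For $B\subseteq\calX$, write $\avg_B f$ and $\Var_B f$ for the mean and variance of $f$ under the uniform distribution on $B$.

A \emph{layout} consists of the following objects:
\begin{itemize}
\item a slab $G_{v,z}$ for each $(v,z)$, defined by a feature in block $(v,z)$;
\item a finite index set $\calC$, partitioned into \emph{clouds} $\calC_\tau$, one for each face;
\item for each $c\in\calC$, a label $y_c\in\{0,1\}$ and a cube $B_c\subseteq\calX$. The cubes are pairwise disjoint, and each cube is either inside or disjoint from each slab.
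\end{itemize}
For $p\in\Delta(\calC)$, let $P_p$ draw $c\sim p$, draw $X$ uniformly from $B_c$, and set $Y=y_c$. Let $\bar h_p$ be the learner's mean predictor on $P_p$, and define
\[
 e_c(p)=\avg_{B_c}|\bar h_p-y_c| .
\]
Since $y_c$ is binary, $|s-y_c|$ is affine in $s\in[0,1]$. Hence $e_c(p)$ is a polynomial in $p$.

\begin{proposition}[A layout the learner cannot learn]\label{prop:layout}
For every learner using $n\le\sqrt d$ samples, there is a layout with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $B_c\subseteq G_{v,z}$, then $y_c=z$. If $c\in\calC_\tau$ and $v\in\tau$, then $B_c\subseteq G_{v,y_c}$. Every cloud has at least $V$ indices.
\item For every $p\in\Delta(\calC)$ there is a set $K(p)\subseteq[V]$ with $|K(p)|<d^4$ such that
\[
 \frac1{|\calC_\tau|}\sum_{c\in\calC_\tau}e_c(p)\ge0.45\qquad\text{for every face $\tau$ disjoint from $K(p)$.}
\]
\item For every $p\in\Delta(\calC)$,
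\[
 \sum_{c}p_c\Var_{B_c}\bar h_p\le\frac1d+\frac{n^2}4\max_cp_c .
\]
\end{enumerate}
\end{proposition}

We choose the $G_{v,z}$ independently, each uniformly among the $bq$ slabs of its block. For $\tau\subseteq[V]$, write $G_{\tau,z}=\bigcap_{v\in\tau}G_{v,z}$, with $G_{\emptyset,z}=\calX$. Given a measurable $f:\calX\to[0,1]$, call $\tau$ \emph{biased for $f$} if
\[
 |\avg_{G_{\tau,z}}f-\avg_\calX f|>0.01\qquad\text{for some }z\in\{0,1\}.
\]
The next lemma says that a function fixed before the slabs are chosen has few disjoint biased sets.

\begin{lemma}[Few disjoint biased sets]\label{lem:biased}
Fix $f:\calX\to[0,1]$, a set $U\subseteq[V]$, and an integer $r\ge1$. The probability that $U$ contains $r$ pairwise disjoint sets biased for $f$ is at most $e^{-r}$.
\end{lemma}

\begin{proof}
First take $r=1$. Fix $z$, and let $E$ be the event that some $\tau\subseteq U$ has $\avg_{G_{\tau,z}}f>\avg_\calX f+0.01$. Writing $G$ for the collection of slabs, let $\tau(G)$ be such a set when $E$ occurs, and let $\tau(G)=\emptyset$ otherwise. Consider the probability density
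\[
 \nu(x)=\bbE_G\prod_{v\in\tau(G)}q\,\one\{x\in G_{v,z}\}.
\]
By construction, $\int f\nu-\int f\ge0.01\,\bbP(E)$.

Let $G'$ be an independent copy of $G$. Different blocks use different features, so
\[
 \int\nu^2=\bbE_{G,G'}\prod_{v\in\tau(G)\cap\tau(G')}q^2\operatorname{vol}(G_{v,z}\cap G'_{v,z}).
\]
A factor equals $q$ if the two slabs coincide, and is at most $1$ otherwise. The product is therefore at most $q^{Z}$, where $Z$ counts all $v\in[V]$ with $G_{v,z}=G'_{v,z}$. These coincidences are independent and each has probability $1/(bq)$. Thus $\int\nu^2\le(1+1/b)^V\le1+2V/b$. By Cauchy--Schwarz,
\[
 0.01\,\bbP(E)\le\int(f-\tfrac12)(\nu-1)\le\tfrac12\sqrt{2V/b}=0.0005 .
\]
The same argument applies to downward bias and to both values of $z$. So $U$ contains a biased set with probability at most $0.2<1/e$.

For general $r$ we use Reimer's inequality \citep{reimer}. It states that for any events $A,A'$ in a finite product probability space, $\bbP(A\,\square\,A')\le\bbP(A)\bbP(A')$. Here $A\,\square\,A'$ is the event that there are two disjoint sets of coordinates whose values force $A$ and $A'$, respectively. Our coordinates are the pairs $(G_{v,0},G_{v,1})$ for $v\in U$. Whether $\tau$ is biased depends only on the coordinates in $\tau$. Hence the event $A_r$ in the lemma satisfies $A_r\subseteq A_{r-1}\,\square\,A_1$, and induction completes the proof.
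\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layout}]
Let $\calC^+$ be the set of triples $c=(\tau,z,i)$, where $\tau$ is a face, $z\in\{0,1\}$, and $i\in[V]$. Set $y_c=z$. We have $|\calC^+|\le2V^{d+1}\le V^{2d}$. The $V$ indices with a given $(\tau,z)$ form a \emph{half-cloud}.

Given the random slabs, draw points $x_c$ independently and uniformly from $G_{\tau,z}$. Let $B_c$ be the cube containing $x_c$ in the regular grid of side $2^{-\ell}/q$. We choose $\ell$ in step (d) below. Steps (a)--(c) hold for every $\ell$.

For a tuple $\bc=(c_1,\dots,c_n)\in(\calC^+)^n$, let $f_\bc(x)$ be the learner's expected prediction at $x$ when its examples are drawn independently, the $j$th being uniform in $B_{c_j}$ with label $y_{c_j}$. Let $K^0_\bc$ be the union of the faces of $c_1,\dots,c_n$. We show that each of the following four events has probability at least $0.9$.

\medskip\noindent\emph{(a) In every half-cloud, at most a $0.01$ fraction of the indices are impure.}
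Here $c$ is \emph{impure} if $B_c\subseteq G_{v,1-y_c}$ for some $v$. The features of $x_c$ in the blocks $(v,1-y_c)$ are uniform. So, given the slabs, indices are impure independently, each with probability at most $V/q=0.005$. By Hoeffding's inequality, the event fails with probability at most $V^{2d}\exp(-2V/200^2)\le0.1$.

\medskip\noindent\emph{(b) For every $\bc$, the set $[V]\setminus K^0_\bc$ contains fewer than $r=\lceil3nd\log V\rceil$ pairwise disjoint sets biased for $f_\bc$.}
The cubes $B_{c_1},\dots,B_{c_n}$ determine $f_\bc$. They are jointly independent of the slabs with $v\notin K^0_\bc$. Condition on these cubes and apply Lemma~\ref{lem:biased}. A union bound over $\bc$ gives failure probability at most $V^{2dn}e^{-r}\le0.1$.

\medskip\noindent\emph{(c) For every $\bc$ and every half-cloud $(\tau,z)$ with $\tau\cap K^0_\bc=\emptyset$, the mean of $\avg_{B_c}f_\bc$ over the half-cloud is within $0.01$ of $\avg_{G_{\tau,z}}f_\bc$.}
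Such a half-cloud contains none of $c_1,\dots,c_n$. Given the slabs and the cubes $B_{c_j}$, its $V$ values $\avg_{B_c}f_\bc$ are independent, lie in $[0,1]$, and have mean $\avg_{G_{\tau,z}}f_\bc$. Hoeffding's inequality gives failure probability at most $2V^{2d(n+1)}\exp(-2V/10^4)$. This is at most $0.1$ because $V=d^5$ and $n\le\sqrt d$.

\medskip\noindent\emph{(d) The cubes are distinct, and $\Var_{B_c}f_\bc\le1/d$ whenever $c,c_1,\dots,c_n$ are all distinct.}
Fix distinct indices and condition on the slabs. Let $S$ be the random sample in the definition of $f_\bc$, and let $f_S$ be the learner's expected output given $S$. By convexity of variance, $\bbE\Var_{B_c}f_\bc\le\bbE\Var_{B_c}f_S$.

After averaging over the cubes, each context in $S$ is uniform on its own region $G_{\tau,z}$. Because the indices are distinct, these contexts and $x_c$ are independent. Thus the law of $(S,x_c)$ does not depend on $\ell$. For fixed $S$, Lebesgue's differentiation theorem applied to $f_S$ and $f_S^2$ gives $\Var_{B_c}f_S\to0$ as $\ell\to\infty$, for almost every $x_c$. By dominated convergence, $\bbE\Var_{B_c}f_\bc\to0$. There are finitely many choices of indices, and the points $x_c$ are almost surely distinct. So the event has probability at least $0.9$ for large enough $\ell$.

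\medskip
Fix an outcome in which all four events occur. Delete the impure indices to obtain $\calC$, and let $\calC_\tau$ consist of the remaining indices with face $\tau$. Property (i) follows from the construction and (a).

For (ii), take a maximal family of pairwise disjoint faces in $[V]\setminus K^0_\bc$ that are biased for $f_\bc$. Let $K_\bc$ be the union of these faces and $K^0_\bc$. By (b),
\[
 |K_\bc|\le(n+r)d\le5nd^2\log V .
\]
By maximality, a face $\tau$ disjoint from $K_\bc$ is not biased for $f_\bc$. Write $\mu=\avg_\calX f_\bc$. By (c), the mean of $\avg_{B_c}|f_\bc-y_c|$ is at least $\mu-0.02$ on the half-cloud $(\tau,0)$ and at least $1-\mu-0.02$ on the half-cloud $(\tau,1)$. It is therefore at least $0.48$ on their union, and by (a) at least $0.47$ on $\calC_\tau$.

Now $\bar h_p=\bbE_{\bc\sim p^n}f_\bc$. Define
\[
 K(p)=\Big\{v:\ \bbP_{\bc\sim p^n}(v\in K_\bc)>\frac1{100d}\Big\}.
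\]
Then $|K(p)|\le500nd^3\log V\le2500\,d^{7/2}\log d<d^4$. A face disjoint from $K(p)$ is disjoint from $K_\bc$ with probability at least $0.99$. The mean of $e_c(p)$ over its cloud is therefore at least $0.99\cdot0.47>0.45$.

For (iii), convexity gives $\Var_{B_c}\bar h_p\le\bbE_{\bc\sim p^n}\Var_{B_c}f_\bc$. Draw $c\sim p$ independently of $\bc$. If the $n+1$ indices are distinct, then $\Var_{B_c}f_\bc\le1/d$ by (d). They fail to be distinct with probability at most $\binom{n+1}2\max_cp_c\le n^2\max_cp_c$, and the variance is always at most $1/4$.
\end{proof}

\section{Choosing a violated group continuously}\label{sec:select}

Fix a learner and a layout from Proposition~\ref{prop:layout}. Property (ii) supplies poorly predicted clouds for each $p$ separately. To apply a fixed-point theorem, we need to choose among them continuously, while keeping all the chosen mass inside one pair of pure groups. We do this on the set
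\[
 \Omega=\Big\{p\in\Delta(\calC):\ \tfrac14<e_c(p)<\tfrac14+\tfrac1d\ \text{ for at most $d-1$ indices $c$}\Big\}.
\]

\begin{proposition}[Continuous response]\label{prop:select}
There is a continuous map $\psi:\Omega\to\Delta(\calC)$ such that, for every $p\in\Omega$:
\begin{enumerate}[label=(\roman*)]
\item $\psi_c(p)\le1/V$ for every $c$;
\item there is a vertex $v$ such that $B_c\subseteq G_{v,0}\cup G_{v,1}$ whenever $\psi_c(p)>0$;
\item $\sum_c\psi_c(p)\,e_c(p)\ge1/24$.
\end{enumerate}
\end{proposition}

The construction applies one operation three times. Let $w$ be a nonzero, nonnegative vector indexed by a finite set. Define $\Lev(w)$ to be the distribution of the level set $\{i:w_i>s\}$, where $s$ is uniform on $[0,\max_iw_i)$. We view $\Lev(w)$ as a vector indexed by subsets.

\begin{lemma}[Random level sets]\label{lem:lev}
The map $\Lev$ is continuous. The number of sets in the support of $\Lev(w)$ equals the number of distinct positive entries of $w$. Each of these sets is contained in the support of $w$ and contains every index at which $w$ is largest.
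\end{lemma}

\begin{proof}
A nonempty set $A$ has probability
\[
 \frac{\big(\min_{i\in A}w_i-\max_{i\notin A}w_i\big)_+}{\max_iw_i},
\]
where the maximum over an empty set is $0$. This expression is continuous in $w$. The other claims follow directly from the definition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
We first make some choices that do not depend on $p$. Call $F\subseteq\calC$ \emph{broad} if there is a set $K_F\subseteq[V]$ with $|K_F|<d^4$ such that
\[
 |F\cap\calC_\tau|\ge|\calC_\tau|/6\qquad\text{for every face $\tau$ disjoint from $K_F$.}
\]
Fix one such $K_F$ for each broad $F$. For each collection $I$ of at most $d$ broad sets, fix a vertex $v(I)\notin\bigcup_{F\in I}K_F$. This is possible because $V=d^5$.

Given $p\in\Omega$, define $w^0_c=\clip\big(d\,(e_c(p)-1/4)\big)$. This vector has at most $d$ distinct positive entries, and its largest entry is $1$ by Proposition~\ref{prop:layout}(ii).

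\medskip\noindent\emph{From errors to sets.}
Let $w^1=\Lev(w^0)$. It is supported on at most $d$ sets, each of the form $F=\{c:e_c(p)>s\}$ with $1/4\le s<1/4+1/d$. If a cloud has mean error at least $0.45$, then at least a fraction $0.45-s\ge1/6$ of it lies in $F$. So all these sets are broad. Let $F^\star$ be one with the largest weight in $w^1$.

\medskip\noindent\emph{From sets to vertices.}
Let $w^2$ be the distribution of $v(I)$ for $I\sim\Lev(w^1)$. By Lemma~\ref{lem:lev}, at most $d$ collections $I$ can occur. Each consists of at most $d$ broad sets and contains $F^\star$. Hence $w^2$ is supported on at most $d$ vertices, all outside $K_{F^\star}$. Let $v^\star$ be a vertex with the largest weight in $w^2$.

\medskip\noindent\emph{From vertices to clouds.}
Draw $\tau\sim\Lev(w^2)$. By Lemma~\ref{lem:lev}, $\tau$ is a face that contains $v^\star$ and is disjoint from $K_{F^\star}$. Let $\psi(p)$ be the distribution of a uniformly random index in $\calC_\tau$.

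\medskip
The map $\psi$ is continuous, because it composes $p\mapsto w^0$ with copies of $\Lev$ and fixed linear maps. The choices of $F^\star$ and $v^\star$ are used only in the analysis. Claims (i) and (ii) follow from Proposition~\ref{prop:layout}(i), with $v=v^\star$. For (iii), at least a sixth of every cloud that can be drawn lies in $F^\star$, and every $c\in F^\star$ has $e_c(p)>1/4$.
\end{proof}

\section{Putting the lower bound together}\label{sec:lower}

Let $\calP$ be the class of distributions in which $X$ has a piecewise constant Lebesgue density and $Y\in\{0,1\}$ is a function of $X$. All of these distributions are atomless, and every $P_p$ belongs to $\calP$.

\begin{theorem}[Maximal disagreement without atoms]\label{thm:lower}
There is a universal constant $C$ such that for every $m\ge1$ there is a family $\calG$ of at most $m$ binary groups on a cube $[0,1)^D$ with the following property. If an $n$-sample learner satisfies $\bbE\,\Err_P(h;\calG)\le\eps$ for every $P\in\calP$, then for some $P\in\calP$,
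\[
 \Dis_P\ge\frac18-55\eps-\frac{Cn^2}{m^{1/15}} .
\]
\end{theorem}

\begin{proof}
Let $d$ be the largest integer with $10^9d^{15}\le m$. By increasing $C$, we may assume that $d$ is as large as Sections~\ref{sec:hide} and~\ref{sec:select} require and that $n\le\sqrt d$, since otherwise the claimed bound is negative. Take $\calG=\calG_d$ and fix the layout from Proposition~\ref{prop:layout}. We prove the bound with last term $5n^2/d$.

Let $M=d-1$, and define
\[
 \theta_c(p)=\clip\big(2-d\,|e_c(p)-\tfrac14|\big),\qquad
 \Theta(p)=\sum_c\theta_c(p),\qquad
 \lambda(p)=\Big(1-\frac{\Theta(p)}M\Big)_+ .
\]
We have $\theta_c(p)=1$ whenever $|e_c(p)-1/4|\le1/d$. Hence $\Theta(p)\le M$ implies $p\in\Omega$. Define
\[
 \Phi(p)=\frac{\theta(p)}{\max\{\Theta(p),M\}}+\lambda(p)\,\psi(p),
\]
where the second term is zero when $\Theta(p)\ge M$. The two terms have total masses $1-\lambda(p)$ and $\lambda(p)$, so $\Phi$ maps $\Delta(\calC)$ to itself. It is continuous on each of the closed sets $\{\Theta\le M\}$ and $\{\Theta\ge M\}$, and hence everywhere. By Brouwer's theorem there is a $p$ with $\Phi(p)=p$. Take $P=P_p$, and drop the argument $p$ from the notation.

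We first bound $\lambda$. All cubes inside $G_{v,z}$ have label $z$, so their residuals have the same sign. Therefore, for every $(v,z)$,
\[
 \sum_{c:\,B_c\subseteq G_{v,z}}p_ce_c
 =\big|\bbE[\one\{X\in G_{v,z}\}(\bar h(X)-Y)]\big|\le\eps .
\]
If $\lambda>0$, add these inequalities for $z=0,1$ at the vertex from Proposition~\ref{prop:select}(ii). Since $p_c\ge\lambda\psi_c$, part (iii) of that proposition gives $\lambda/24\le2\eps$. Thus $\lambda\le48\eps$.

The first term of $\Phi$ is supported on indices with $|e_c-1/4|\le2/d$, and $(e_c-1/4)^2\le9/16$ for every $c$. So
\[
 \sum_cp_c(e_c-\tfrac14)^2\le\frac4{d^2}+\frac9{16}\lambda\le\frac4{d^2}+27\eps .
\]
Also $\max_cp_c\le1/M+1/V\le2/M$. By Proposition~\ref{prop:layout}(iii),
\[
 \bbE\Big[\big(|\bar h(X)-Y|-\tfrac14\big)^2\Big]
 =\sum_cp_c\Big((e_c-\tfrac14)^2+\Var_{B_c}\bar h\Big)
 \le27\eps+\frac4{d^2}+\frac1d+\frac{n^2}{2M}.
\]
Substituting into \eqref{eq:quarter} gives $\Dis_P\ge1/8-55\eps-5n^2/d$.
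\end{proof}

A learner with error at most $\eps$ with probability $1-\delta$ has expected error at most $\eps+\delta$, so the theorem covers high-probability guarantees directly. It also gives a polynomial lower bound at the success probability $2/3$ used in \citep{nr}.

\begin{corollary}[Constant success probability]
Let $\calG$ be as in Theorem~\ref{thm:lower}. Suppose that on every $P\in\calP$, a learner has $\MC_P(h;\calG)\le10^{-3}$ with probability at least $2/3$, and has $\Dis_P\le10^{-8}$. Then it uses $\Omega(m^{1/30})$ samples.
\end{corollary}

\begin{proof}
The map $s\mapsto(2s-1)(s-y)$ is $3$-Lipschitz on $[0,1]$, so $\Err_P(h;\calG)\le\Err_P(h';\calG)+3\|h-h'\|$. Take $h'$ to be an independent run conditioned on success. Then
\[
 \bbE\,\Err_P(h;\calG)\le10^{-3}+3\sqrt{\tfrac32\Dis_P}\le0.0014 .
\]
Theorem~\ref{thm:lower} now gives $Cn^2/m^{1/15}\ge0.04$.
\end{proof}

\section{Learning a canonical predictor}\label{sec:upper}

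We next show that the lower bound for atomless distributions cannot be raised beyond quasi-polynomial in $|\calG|$. We associate one predictor $s^\star$ with each distribution and show that every run approximately recovers it.

\begin{theorem}[Reproducible multicalibration without atoms]\label{thm:upper}
Let $\calG$ be a group family, let $\eps\in(0,1/10)$, and set $L=\log|\calG|+1/\eps$. There is a learner using $\exp(O(L^2/\eps^2))$ samples such that, on every atomless $P$,
\[
 \bbE\,\MC_P(h;\calG)\le\eps\qquad\text{and}\qquad\Dis_P\le\eps^2 .
\]
\end{theorem}

Let $J=\lceil4/\eps\rceil$ and $\Lambda=\{0,1/J,\dots,1\}$. Let $\calA$ be the list of tests $a(x,s)=g(x)\sigma(s)$, where $g\in\calG$ and $\sigma\in\{\pm1\}^\Lambda$ is extended to $[0,1]$ by linear interpolation. Set
\[
 N=|\calA|=|\calG|2^{J+1},\qquad\eta=\eps/6,\qquad T=\lceil\eta^{-2}\log N\rceil .
\]
For $R\in\mathbb R^\calA$, let $\pi_R$ be the distribution on $\calA$ with $\pi_R(a)\propto e^{\eta R(a)}$. Let $s_R(x)$ be the smallest $s\in[0,1]$ with $\sum_a\pi_R(a)a(x,s)\ge0$, or $1$ if there is no such $s$. This sum is continuous in $s$. At $s_R(x)$ it is therefore zero, or it is nonnegative and $s_R(x)=0$, or it is negative and $s_R(x)=1$. In each case,
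\begin{equation}\label{eq:root}
 \sum_a\pi_R(a)\,a(x,s_R(x))\,(s_R(x)-y)\le0\qquad\text{for every }y\in[0,1].
\end{equation}

Order contexts lexicographically, and define the scaled rank $W(x)=T\cdot\bbP(X\preceq x)$. For atomless $P$, exchangeability gives $\bbE[(W(X)/T)^j]=1/(j+1)$ for every $j\ge0$. Hence $W(X)$ is uniform on $[0,T]$. Starting from $R_0=0$, define for $t=0,\dots,T-1$
\begin{align}
 s^\star(x)&=s_{\lfloor R_t+(W(x)-t)\one\rfloor}(x)\qquad\text{when }\lfloor W(x)\rfloor=t,\label{eq:star}\\
 R_{t+1}(a)&=R_t(a)+T\,\bbE\big[\one\{\lfloor W(X)\rfloor=t\}\,a(X,s^\star(X))(s^\star(X)-Y)\big].\label{eq:update}
\end{align}
The floor in \eqref{eq:star} is taken coordinatewise, and $s^\star(x)=0$ when $W(x)=T$.

\begin{lemma}[The canonical predictor passes every test]\label{lem:canonical}
For every $a\in\calA$, $\bbE[a(X,s^\star(X))(s^\star(X)-Y)]\le\eps/2$.
\end{lemma}

\begin{proof}
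The derivative of $\pi_R$ in a direction $\xi$ has $\ell_1$ norm $\eta\,\bbE_{\pi_R}|\xi-\bbE_{\pi_R}\xi|\le\eta\|\xi\|_\infty$. The rounded state in \eqref{eq:star} is within $1$ of $R_t$ in every coordinate, so its weights are within $\eta$ of $\pi_{R_t}$ in $\ell_1$. By \eqref{eq:root}, the increment $R_{t+1}-R_t\in[-1,1]^\calA$ has mean at most $\eta$ under $\pi_{R_t}$. By Hoeffding's lemma, the potential $\eta^{-1}\log\sum_ae^{\eta R_t(a)}$ increases by at most $\eta+\eta/2$ per step. The expectation in the lemma is
\[
 \frac{R_T(a)}T\le\frac{\log N}{\eta T}+\frac{3\eta}2\le\frac{5\eta}2\le\frac\eps2 .\qedhere
\]
\end{proof}

Set $\zeta=\eps^2/12$, $\kappa=\zeta(10NT)^{-T}$, and $n_0=\lceil T^2/\kappa^3\rceil$.

\medskip\noindent\textbf{Algorithm 1. Estimate the canonical predictor and round it.}
\begin{enumerate}[leftmargin=2.5em]
\item Draw $n_0$ contexts. Let $\widehat W(x)$ be $T$ times the fraction of them that are $\preceq x$.
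\item Define $\widehat s$ and $\widehat R_t$ by \eqref{eq:star} and \eqref{eq:update}, with $\widehat W$ in place of $W$. At each step, replace the expectation by an average over $n_0$ fresh examples.
\item For each level set $C$ of $\widehat W$, draw an independent $\xi_C$ uniformly from $[0,1)$. Output $h(x)=\lfloor J\widehat s(x)+\xi_C\rfloor/J$ for $x\in C$.
\end{enumerate}

Step 3 is the cell rounding of \citep{nr}. Here it moves each prediction by at most $1/J$, so its coins contribute little disagreement.

\begin{lemma}[Estimating the canonical predictor]\label{lem:estimate}
Over the training data and a fresh context, $\bbP(\widehat s(X)\ne s^\star(X))\le\zeta$.
\end{lemma}

Appendix~\ref{app:estimate} proves the lemma by showing that estimation errors grow by a factor of at most $10NT$ per step.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $a\in\calA$, let
\[
 Z_a=\bbE_{(X,Y)\sim P}\big[\big(a(X,h(X))-a(X,\widehat s(X))\big)(\widehat s(X)-Y)\big].
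\]
The rounding is unbiased and $a(x,\cdot)$ is linear between grid points. So, given the training data, $Z_a$ is a sum of independent centered terms, one per level set, with total variance at most $\sum_C\bbP(X\in C)^2$. The expectation of this last sum is the probability that two fresh contexts are adjacent among $n_0+2$ sorted contexts, which is $2/(n_0+2)$. Hence $\bbE\max_a|Z_a|\le\sqrt{2N/n_0}\le\zeta$.

Since $h$ takes values in $\Lambda$, its multicalibration error is its largest residual over $\calA$. Using $|h-\widehat s|\le1/J$ and Lemmas~\ref{lem:canonical} and~\ref{lem:estimate},
\[
 \bbE\,\MC_P(h;\calG)\le\frac1J+\zeta+2\zeta+\frac\eps2\le\eps .
\]
The predictor $s^\star$ does not depend on the run, so
\[
 \Dis_P\le2\,\bbE[(h(X)-s^\star(X))^2]\le2(J^{-2}+\zeta)\le\eps^2 .
\]
Finally, the algorithm uses $(T+1)n_0=\exp(O(T\log(NT)))=\exp(O(L^2/\eps^2))$ samples.
\end{proof}

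\section{Sharing a seed between runs}

So far the two runs have shared nothing. Now suppose they share a public seed, drawn uniformly from $[k]$ after the distribution is fixed. Equivalently, we have $k$ learners, and both runs use the same randomly chosen one. If learner $j$ has disagreement $\Dis^{(j)}_P$, the overall disagreement is $\overline{\Dis}_P=\frac1k\sum_j\Dis^{(j)}_P$.

\begin{theorem}[Optimal disagreement with $k$ seeds]\label{thm:seeds}
Let $k\ge1$ and $\eps\in(0,1/10)$.
\begin{enumerate}[label=(\roman*)]
\item If all $k$ learners satisfy the hypothesis of Theorem~\ref{thm:lower}, then for some $P\in\calP$,
\[
 \overline{\Dis}_P\ge\frac1k\Big(\frac18-55\eps-\frac{Cn^2}{m^{1/15}}\Big).
\]
\item For every group family $\calG$ with $|\calG|\ge2$, there are $k$ learners, each using $\eps^{-O(k)}\cdot\widetilde O(\log|\calG|)$ samples, such that on every $P$ each has expected multicalibration error at most $\eps$, and
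\[
 \overline{\Dis}_P\le\frac1{8k}+4k\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:lower} applied to the first learner.

For (ii), we use \citep[Theorem~7.1]{nr}: for any finite family $\calG'$ of $[0,1]$-valued groups, $\widetilde O((\log|\calG'|+1/\eps)/\eps^2)$ samples suffice to learn a deterministic predictor, on a grid of size $O(1/\eps)$, with multicalibration error at most $\eps$ with probability at least $2/3$. Run it $O(\log(1/\eps))$ times at accuracy $\eps/4$, and keep the output with the smallest empirical error on a validation sample. By Hoeffding's inequality and a union bound over the signed tests, this gives a \emph{base learner} with expected error at most $\eps$ and the same sample bound up to logarithmic factors.

Let $B=\lceil\eps^{-2}\rceil$. Learner $j$ runs each of the learners $1,\dots,j-1$ independently $B$ times and adds all their outputs to $\calG$ as groups. It then runs the base learner on a fresh sample to obtain $h_j$. Its sample size is at most $(B+1)^{j-1}$ times that of the base learner with $|\calG|+kB$ groups, which is within the claimed bound.

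Write $u_j=\bar h_j-1/2$ and $y=Y-1/2$. For $i<j$, let $\widehat h_i$ be the average of the $B$ outputs of learner $i$ that learner $j$ uses. These outputs and the constant $1$ are among its groups, so $|\bbE\langle\widehat h_i-1/2,Y-h_j\rangle|\le3\eps/2$. Also $\bbE\|\widehat h_i-\bar h_i\|\le1/(2\sqrt B)\le\eps/2$. Therefore
\begin{equation}\label{eq:orth}
 |\langle u_i,y\rangle-\langle u_i,u_j\rangle|\le2\eps\qquad(i<j).
\end{equation}
Let $\alpha_j=(-1)^{k-j}$ and $w=\sum_j\alpha_ju_j$. Then
\[
 \langle w,y-w\rangle=\sum_i\alpha_i\langle u_i,y\rangle-\sum_i\|u_i\|^2-2\sum_{i<j}\alpha_i\alpha_j\langle u_i,u_j\rangle .
\]
Replace each $\langle u_i,u_j\rangle$ in the last sum by $\langle u_i,y\rangle$. By \eqref{eq:orth}, this changes the total by at most $2k(k-1)\eps$. The coefficient of $\langle u_i,y\rangle$ becomes $\alpha_i(1-2\sum_{j>i}\alpha_j)$, which equals $1$ for both parities of $k-i$. Since $\langle w,y-w\rangle\le\|y\|^2/4\le1/16$,
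\[
 \sum_i\langle u_i,y-u_i\rangle\le\frac1{16}+2k(k-1)\eps .
\]
Applying \eqref{eq:identity} to each learner gives $\overline{\Dis}_P\le1/(8k)+4(k-1)\eps+\eps$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Casacuberta et~al.(2026)]{imitating}
S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

\bibitem[Chase et~al.(2023)]{cmy}
Z.~Chase, S.~Moran, and A.~Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

\bibitem[Collina et~al.(2026)]{clnr}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[Dvoretzky et~al.(1951)]{dww}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22, 1951.

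\bibitem[Eaton et~al.(2026)]{anchoring}
E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~Sengupta, and J.~Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr}
\'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem[Hopkins et~al.(2025)]{hiy}
M.~Hopkins, R.~Impagliazzo, and C.~Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

\bibitem[Impagliazzo et~al.(2022)]{ilps}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.

\bibitem[Kakade and Foster(2004)]{kf}
S.~Kakade and D.~Foster. Deterministic calibration and Nash equilibrium. \emph{COLT}, 2004.

\bibitem[Krogh and Vedelsby(1994)]{kv}
A.~Krogh and J.~Vedelsby. Neural network ensembles, cross validation, and active learning. \emph{NIPS}, 1994.

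\bibitem[Littlestone and Warmuth(1986)]{lw}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Lu et~al.(2026)]{lnr}
J.~Lu, G.~Noarov, and A.~Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

\bibitem[Michael(1956)]{michael}
E.~Michael. Continuous selections II. \emph{Annals of Mathematics}, 64, 1956.

\bibitem[Mossel et~al.(2022)]{mnsz}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

\bibitem[Noarov and Roth(2026)]{nr}
G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[Okoroafor(2026)]{okoroafor}
P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\bibitem[Ranjan and Gneiting(2010)]{rg}
R.~Ranjan and T.~Gneiting. Combining probability forecasts. \emph{Journal of the Royal Statistical Society, Series B}, 72, 2010.

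\bibitem[Reimer(2000)]{reimer}
D.~Reimer. Proof of the van den Berg--Kesten conjecture. \emph{Combinatorics, Probability and Computing}, 9:27--32, 2000.

\bibitem[Vovk et~al.(2005)]{vts}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.

\end{thebibliography}

\appendix

\section{Deferred proof for the canonical predictor}\label{app:estimate}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Let $\Delta_t=\bbE\|\widehat R_t-R_t\|_\infty$, so that $\Delta_0=0$. For a fresh context $X$, abbreviate $W=W(X)$ and $\widehat W=\widehat W(X)$. Let $E_t$ be the event that
\[
 \lfloor\widehat W\rfloor\ne\lfloor W\rfloor,
 \qquad\text{or}\qquad
 \lfloor\widehat R_t(a)+\widehat W\rfloor\ne\lfloor R_t(a)+W\rfloor\ \text{ for some }a\in\calA .
\]
Outside $E_t$, the true and estimated constructions agree on whether $X$ belongs to segment $t$. If it does, they use the same integer state at $X$, so $\widehat s(X)=s^\star(X)$.

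By Chebyshev's inequality, $\bbP(|\widehat W-W|>\kappa)\le T^2/(4n_0\kappa^2)\le\kappa/4$. Suppose $|\widehat W-W|\le\kappa$ and $E_t$ occurs. Then one of the $N+1$ numbers $W$ and $R_t(a)+W$ is within $\|\widehat R_t-R_t\|_\infty+\kappa$ of an integer. Each of these numbers has a uniform fractional part and is independent of the training data. Since $N\ge2$,
\begin{equation}\label{eq:mismatch}
 \bbP(E_t)\le2(N+1)(\Delta_t+\kappa)+\kappa/4\le4N(\Delta_t+\kappa).
\end{equation}

The true and estimated integrands in \eqref{eq:update} lie in $[-1,1]$ and agree outside $E_t$, for all tests simultaneously. Replacing the expectation by a fresh empirical average adds expected error at most $T/\sqrt{n_0}\le\kappa$ in each of the $N$ coordinates. Hence
\[
 \Delta_{t+1}\le\Delta_t+2T\,\bbP(E_t)+N\kappa .
\]
Together with \eqref{eq:mismatch}, this gives $\Delta_{t+1}+\kappa\le10NT(\Delta_t+\kappa)$, and so $\Delta_t+\kappa\le(10NT)^t\kappa$. Therefore
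\[
 \bbP(\widehat s(X)\ne s^\star(X))\le\sum_{t=0}^{T-1}\bbP(E_t)\le4NT(10NT)^{T-1}\kappa\le\zeta .\qedhere
\]
\end{proof}

\end{document}
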